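# The Price of Iterate-Dependent Noise in Nonlinear Two-Time-scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation (TTSA) is often driven by a Markov chain whose kernel depends on the iterates. For constant step-sizes $\beta\le\alpha$, Lamouri, Baudry and Gast bound the mean-squared error by $O(\alpha+\beta^2/\alpha^2)$ and ask whether the second term can occur under their assumptions. We show that it can, and we determine its worst-case size in terms of the mixing time $\tau$, all other constants being fixed. For each $\tau$, a single instance has fast and slow errors of exact order $\tau^2\beta^2/\alpha^2$ and $\tau^4\beta^2/\alpha^2$ throughout the range $\tau^{-4}\lesssim\beta/\alpha\lesssim\tau^{-2}$, once $\alpha$ is small. With optimally tuned constant step-sizes, reaching accuracy $\delta$ takes $\min\{\tau^5\delta^{-3},\tau^7\delta^{-2}\}$ iterations in the worst case, up to a logarithm, against $\tau\delta^{-2}$ for exogenous noise. The lower bounds hold for the bias, so averaging the iterates does not help. We also find the sharp exponents when the kernel depends on only one iterate or has a bounded score.

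## 1 Introduction

Actor–critic methods and many other learning algorithms update two vectors from one stream of data, at different speeds. With constant step-sizes $0<\beta\le\alpha\le1$, they take the form
$$x_{k+1}=x_k-\alpha f(x_k,y_k,\xi_{k+1}),\qquad y_{k+1}=y_k-\beta g(x_k,y_k,\xi_{k+1}).\tag{1}$$
The data often depend on the current parameter $z_k=(x_k,y_k)$. This is modeled by drawing $\xi_{k+1}$ from a kernel $K_{z_k}(\xi_k,\cdot)$.

Let $\bar f$ and $\bar g$ be the averages of $f$ and $g$ under the stationary law of $K_z$. The fast iterate is meant to follow the root $h(y)$ of $\bar f(\cdot,y)$. The slow iterate is meant to find the root $y^*$ of $G(y)\triangleq\bar g(h(y),y)$. We measure their success by
$$\mathrm{MSE}^x_k\triangleq\mathbb E\|x_k-h(y_k)\|^2,\qquad \mathrm{MSE}^y_k\triangleq\mathbb E\|y_k-y^*\|^2,\qquad \mathrm{Bias}^y_k\triangleq\mathbb Ey_k-y^*.$$

Under Lipschitz and strong monotonicity assumptions, Lamouri, Baudry and Gast [1] prove that both mean-squared errors (MSE) are eventually $O(\alpha+\beta^2/\alpha^2)$. They show that the term $\alpha$ is necessary. Their examples for the term $\beta^2/\alpha^2$ violate their assumption on $g$, and they leave open whether an admissible example exists.

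This term decides the complexity of the method. Forgetting the initial point within $n$ steps requires $\beta\gtrsim1/n$. The best error is then of order $n^{-2/3}$ if the term is present, and $n^{-1}$ if it is not. We show that the answer depends on the iterate-dependent kernel allowed in [1]. When the chain mixes slowly, this dependence creates a feedback loop that is invisible in the Lipschitz constants of $f$, $g$ and $K$.

**Contributions.** Theorem 1 gives an instance that satisfies all the assumptions of the MSE theorem of [1] and whose errors are proportional to $\beta^2/\alpha^2$ over a wide range of ratios. Its dimension, number of noise states, and Lipschitz and monotonicity constants are absolute. Only its mixing time $\tau$ is large.

Theorems 2 and 3 give lower and upper bounds for all step-sizes. For Lipschitz kernels, the worst-case steady-state MSE of the slow iterate is of order
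$$\min\Big\{1,\ \tau^3\alpha+\tau^4\frac{\beta^2}{\alpha^2}\,\mathbf 1_{\{\beta/\alpha\,\gtrsim\,\tau^{-4}\}}\Big\},$$
where the threshold is located up to a constant factor.

Theorem 4 optimizes over the step-sizes. The rate $n^{-2/3}$ is exact, up to a logarithm, for $\tau^5\le n\le\tau^{11}$. At high accuracy, the number of iterations scales as $\tau$, $\tau^3$, $\tau^5$ or $\tau^7$, according to whether the kernel depends on neither iterate, the slow one, the fast one, or both.

**Outline.** Section 2 reviews earlier work and Section 3 defines the class of instances. Section 4 presents the example and the MSE bounds. Section 5 derives the iteration complexity. The remaining proofs are in the appendices.

## 2 Related Work

**Constant step-size SA.** The Poisson equation is the classical tool for iterate-dependent Markovian noise [2]. With one time-scale, the bias is of order $\alpha$ for linear recursions [3] and for smooth recursions with an iterate-dependent kernel [4]. Lower bounds that are linear in the mixing time are known for exogenous noise [5, 6]. We use the same persistent two-state chain as [6]. It is also known that the mixing time controls how much a perturbation of a kernel can move its stationary law [7].

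**Linear TTSA.** Kwon et al. [8] characterize the bias and variance under exogenous noise. They require $\beta/\alpha$ to be polynomially small in the condition numbers. That an insufficient separation can destabilize an equilibrium is familiar from gradient descent–ascent [9].

**Nonlinear TTSA.** With decreasing step-sizes, the rate $O(n^{-2/3})$ is proved in [10, 11]. Chandak [12] improves it to $O(1/n)$ for contractive maps, martingale noise and a small enough ratio, by means of an averaged noise sequence. Our upper bound uses this device. Singh, Borkar and Moulines [13] prove concentration bounds when the kernel depends on the slow iterate. Madhusudanarao and Singh [14] expand the bias for smooth recursions with exogenous noise, assuming that the stationary law concentrates at the equilibrium.

**Lower bounds for TTSA.** The examples of [1, 15, 16] turn fluctuations of the fast iterate into a bias of the slow one. We use this mechanism for the term proportional to $\alpha$. Ha [17] proves ratio-dependent lower bounds for stochastic gradient descent–ascent in nonconvex games. To our knowledge, no earlier example attains $\beta^2/\alpha^2$ under the assumptions of [1], and the sharp dependence on the mixing time in that model was not known.

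## 3 Assumptions

We use quantitative versions of the four assumptions of [1]. Fix a sufficiently large constant $L$. The class $\mathcal C(\tau,p,q)$ is indexed by an integer $\tau\ge1$ and reals $p,q\ge1$. It consists of the instances of (1), in any dimension, that satisfy A.1–A.4.

**A.1.** The iterates stay in a product $\mathcal X\times\mathcal Y$ of convex compact sets of diameter at most $L$. On this set, $\|f\|,\|g\|\le L$.

For matrices indexed by noise states, $\|\cdot\|$ is the largest $\ell^1$-norm of a row. We write
$$\Delta(z,z')\triangleq p\|x-x'\|+q\|y-y'\|.$$

**A.2.** The noise space $\Xi$ is finite. Each $K_z$ has a stationary law $\pi_z$, and the matrix $\Pi_z$ with all rows equal to $\pi_z$ satisfies
$$\|K_z^t-\Pi_z\|\le Le^{-t/(L\tau)}\quad(t\ge0).$$
Moreover,
$$\|K_z^t-K_{z'}^t\|\le L\Delta(z,z')\quad(1\le t\le\tau).\tag{2}$$

**A.3.** Each $f(\cdot,\cdot,\xi)$ is $L$-Lipschitz. Each $\bar f(\cdot,y)$ is $L^{-1}$-strongly monotone and has a root $h(y)\in\mathcal X$.

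**A.4.** Each $g(\cdot,\cdot,\xi)$ is $L$-Lipschitz. Some $y^*\in\mathcal Y$ satisfies $G(y^*)=0$ and $\langle G(y),y-y^*\rangle\ge L^{-1}\|y-y^*\|^2$ on $\mathcal Y$.

The parameters $p$ and $q$ measure the influence of $x$ and $y$ on the noise over one mixing time. Two families of kernels are of particular interest.

- **(K1) Lipschitz kernels**, as in [1]: $\|K_z-K_{z'}\|\le L\|z-z'\|$. Telescoping gives (2) with $p=q=\tau$.
- **(K2) Kernels with a bounded score**: $K_z(\xi,\xi')\le e^{L\|z-z'\|}K_{z'}(\xi,\xi')$. If $d=L\|z-z'\|\le1$, each step contributes at most $(e^d-1)^2\le3d^2$ to the relative entropy between the two path laws. Pinsker's inequality gives (2) with $p=q=\sqrt\tau$ and $3L$ in place of $L$. The case $d>1$ is trivial.

In both families, one can take $p=1$ if the kernel does not depend on $x$, and $q=1$ if it does not depend on $y$.

**Notation.** We set $\varepsilon\triangleq\beta/\alpha$. The positive constants $c$ and $C$ may change from line to line. They are absolute in the lower bounds and depend only on $L$ in the upper bounds. We identify $\mathbb C$ with $\mathbb R^2$.

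## 4 The MSE Analysis

### 4.1 Main result

**Theorem 1.** *There is an absolute constant $c_1\in(0,1)$ with the following property. Every class $\mathcal C(\tau,p,q)$ contains an instance with $x\in\mathbb R^{10}$ and $y\in\mathbb R^3$, not depending on the step-sizes, such that whenever*
$$\frac2{(pq)^2}\le\frac\beta\alpha\le\frac{c_1}{pq}\qquad\text{and}\qquad\alpha\tau\le c_1^2q^2\frac{\beta^2}{\alpha^2},\tag{3}$$
*we have*
$$\mathrm{MSE}^x_k\ge c\,q^2\frac{\beta^2}{\alpha^2}\quad(k\ge4/\alpha),\qquad\quad\mathrm{MSE}^y_k\ge\|\mathrm{Bias}^y_k\|^2\ge c\,p^2q^2\frac{\beta^2}{\alpha^2}\quad(k\ge0).$$
*If $p,q\le\tau$, the kernel can be chosen to satisfy (K1) with $|\Xi|\le2^{10}$. If $p,q\le\sqrt\tau$, it can instead be chosen to satisfy (K2). It does not depend on $x$ if $p=1$, nor on $y$ if $q=1$.*

*Proof overview.* The noise is made of *channels*. A channel is a small Markov chain whose bounded output has a prescribed stationary mean $m(z)$ (Appendix A). Because the chain is slow, $m$ can be steep even though the kernel is not. Let
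$$S(w)\triangleq\frac w{\max\{1,|w|\}},\qquad H(Y)\triangleq\big(e^{\mathrm iq\operatorname{Re}Y},e^{\mathrm iq\operatorname{Im}Y}\big).$$
The fast variable is $x=(X,A,B)\in\mathbb C\times\mathbb C^2\times\mathbb C^2$, and the slow variable is $y=(Y,Z)\in\mathbb C\times\mathbb R$. The channels $u^1,\dots,u^4$ have means
$$m^1=S(qY),\qquad m^2=\mathrm iS(pX),\qquad m^3=H(Y),\qquad m^4=\min\{1,p|A-B|\},$$
and $s$ is a centered exogenous two-state chain. The recursion is
$$\begin{aligned}
X_{k+1}&=X_k-\alpha(X_k-u^1_{k+1}-s_{k+1}),&\qquad Y_{k+1}&=Y_k-\beta(Y_k-u^2_{k+1}),\\
A_{k+1}&=A_k-\alpha(A_k-u^3_{k+1}),&Z_{k+1}&=Z_k-\beta(Z_k-u^4_{k+1}),\\
B_{k+1}&=B_k-\tfrac\alpha2(B_k-u^3_{k+1}).
\end{aligned}\tag{4}$$
Its equilibrium map and reduced drift are
$$h(y)=\big(S(qY),H(Y),H(Y)\big),\qquad G(y)=\big(Y-\mathrm iS(pqY),\,Z\big).\tag{5}$$
The rotation term in $G$ is orthogonal to $Y$. Hence $\langle G(y),y\rangle=\|y\|^2$, and A.4 holds with $y^*=0$.

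In the actual recursion, $X$ lags behind $S(qY)$, which tilts the rotation outward. Under (3), this effect exceeds the damping. A Lyapunov function peaked at the origin shows that, at every time, the drift of $Y$ has size of order one with constant probability.

The variables $A$ and $B$ then follow a moving target at different rates, so they differ by an amount of order $q\varepsilon$. The last channel amplifies this gap by $p$ and stores it in $Z$ as a positive bias. The full proof is in Appendix B. ∎

### 4.2 Discussion and tightness

To cover all step-sizes, define for $a>0$
$$\mathcal E_a\triangleq\alpha\tau+q^2\frac{\beta^2}{\alpha^2}\,\mathbf 1_{\{p^2q^2\beta/\alpha>a\}}.$$

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $\tau,p,q$ and $0<\beta\le\alpha\le1$, the class $\mathcal C(\tau,p,q)$ contains an instance with $y^*=0$ whose last slow coordinate $Z_k$ satisfies*
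$$\mathbb EZ_k\ge\tfrac12(1-\beta)^k+c\min\big\{1,p\sqrt{\mathcal E_{C_0}}\big\}\qquad(k\ge0),$$
*and for which $\mathrm{MSE}^x_k\ge c\min\{1,\mathcal E_{C_0}\}$ when $k\ge4/\alpha$. The kernel can be chosen as in Theorem 1.*

**Theorem 3.** *There is $c_0\in(0,1]$, depending only on $L$, such that every instance of $\mathcal C(\tau,p,q)$ satisfies*
$$\mathrm{MSE}^y_k\le C\min\big\{1,\ p^2(e^{-c\beta k}+\mathcal E_{c_0})\big\}\qquad(k\ge0).$$
*If $p^2\alpha\tau\le1$, then also $\mathrm{MSE}^x_k\le C\min\{1,\ e^{-c\beta k}+\mathcal E_{c_0}\}$.*

The proofs are in Appendices C and D. The steady-state bounds match outside the band $c_0<p^2q^2\varepsilon\le C_0$. The condition $p^2\alpha\tau\le1$ only excludes step-sizes for which the slow error can already be of order one.

Taking $p=q=\tau$ answers the question of [1]. For $2\tau^{-4}\le\varepsilon\le c_1\tau^{-2}$ and $\alpha\le c_1^2\tau\varepsilon^2$, the single instance (4) has steady-state errors
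$$\mathrm{MSE}^x\asymp\tau^2\beta^2/\alpha^2,\qquad\mathrm{MSE}^y\asymp\tau^4\beta^2/\alpha^2.$$
This range of ratios cannot be enlarged by more than constant factors. Below it, Theorem 3 removes the term, as one would expect from [12]. Above it, the slow error would exceed the squared diameter of $\mathcal Y$.

The example also affects the explicit constants of [1, Theorem 1]. That proof uses the Lipschitz constants of $f$ and $g$ for $\bar f$ and $\bar g$ as well. In (4) with $p=q=\tau$, the averaged fields are steeper by a factor of order $\tau$. The constants $B_4$ and $D_2$ of [1] must therefore be computed from the averaged fields. The orders in $\alpha$ and $\beta$ stated there are unaffected.

## 5 The Complexity Analysis

### 5.1 Main result

The best guarantee after $n$ steps is
$$\mathcal R_n\triangleq\inf_{0<\beta\le\alpha\le1}\ \sup_{\mathcal C(\tau,p,q)}\mathrm{MSE}^y_n.$$
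The step-sizes may depend on $n$, $\tau$, $p$ and $q$.

**Theorem 4.** *For all $n\ge3$,*
$$c\,\Phi(n)\le\mathcal R_n\le C\,\Phi(n/\log n),\qquad\text{where}\quad\Phi(n)\triangleq\min\Big\{1,\ \Big(\frac{\tau p^3q}n\Big)^{2/3},\ \frac{\tau p^4q^2}n\Big\}.$$
*The lower bound remains true if $y_n$ is replaced by any deterministic convex combination of $y_0,\dots,y_n$.*

*Proof.* By Theorem 2, any such combination has a bias of norm at least
$$\tfrac12(1-\beta)^n+c\min\{1,p\sqrt{\mathcal E_{C_0}}\}.$$
If $\beta n\le1/2$, this is at least $1/4$. Otherwise $\alpha\ge1/(2n\varepsilon)$, and there are two cases. If $p^2q^2\varepsilon\le C_0$, then $p^2\alpha\tau\ge\tau p^4q^2/(2C_0n)$. If $p^2q^2\varepsilon>C_0$, the weighted arithmetic–geometric mean inequality gives
$$p^2\mathcal E_{C_0}\ge p^2\Big(\frac\tau{2n\varepsilon}+q^2\varepsilon^2\Big)\ge c\,p^2\Big(\frac{\tau q}n\Big)^{2/3}.$$

For the upper bound, take $\beta=C'\log(n)/n$, with $C'\ge1$ large enough that $e^{-c\beta n}\le1/n\le\beta$ in Theorem 3. Take either
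$$\alpha=p^2q^2\beta/c_0\qquad\text{or}\qquad\alpha=(q^2\beta^2/\tau)^{1/3}.$$
In both cases $\mathcal E_{c_0}\le2\alpha\tau$. If $p^2\alpha\tau\le1$, then $\beta\le\alpha\le1$, and Theorem 3 gives $\mathcal R_n\le Cp^2\alpha\tau$. If not, the same inequality follows from $\mathcal R_n\le L^2$. The two choices give the two nonconstant terms of $\Phi$. ∎

### 5.2 Discussion

The hard instances can be chosen inside (K1) or (K2), so Theorem 4 applies to each family separately. The table gives the number of iterations needed to guarantee $\mathrm{MSE}^y\le\delta^2$, for $\delta$ below an absolute constant. Each entry is a lower bound up to a constant, and an upper bound up to a logarithm.

| The kernel depends on | Lipschitz (K1) | Bounded score (K2) |
|---|---|---|
| neither iterate | $\tau\delta^{-2}$ | $\tau\delta^{-2}$ |
| $y$ only | $\min\{\tau^2\delta^{-3},\ \tau^3\delta^{-2}\}$ | $\min\{\tau^{3/2}\delta^{-3},\ \tau^2\delta^{-2}\}$ |
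| $x$ only | $\min\{\tau^4\delta^{-3},\ \tau^5\delta^{-2}\}$ | $\min\{\tau^{5/2}\delta^{-3},\ \tau^3\delta^{-2}\}$ |
| both iterates | $\min\{\tau^5\delta^{-3},\ \tau^7\delta^{-2}\}$ | $\min\{\tau^3\delta^{-3},\ \tau^4\delta^{-2}\}$ |

The second row has the structure of actor–critic methods, in which only the slow iterate selects the data. The (K1) entry of the last row is the setting of [1]. There, balancing the two error terms, which gives $\beta\asymp\alpha^{3/2}/\sqrt\tau$, is optimal for $\delta\gtrsim\tau^{-2}$. For smaller $\delta$, it is better to keep the ratio at a small multiple of $\tau^{-4}$.

## 6 Conclusion

The term $\beta^2/\alpha^2$ does occur under the assumptions of [1]. With an iterate-dependent Lipschitz kernel, it persists down to ratios of order $\tau^{-4}$, and the cost of slow mixing rises from $\tau$ to $\tau^7$.

Our lower bounds concern recursion (1) with constant step-sizes. They do not cover arbitrary schedules or double-loop methods. They also impose no bound on second derivatives, so they do not conflict with the bias bound of [1] for smooth dynamics. Finding the sharp exponents in those settings is a natural next step.

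## References

[1] D. R. Lamouri, D. Baudry, N. Gast. The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes. arXiv:2609.20409, 2026.

[2] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

[4] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

[5] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

[6] D. Sarkar, A. Chakrabartty, V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

[7] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42, 2005.

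[8] J. Kwon, L. Dotson, Y. Chen, Q. Xie. Two-timescale linear stochastic approximation: constant stepsizes go a long way. arXiv:2410.13067, 2024.

[9] H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. *ICML*, 2022.

[10] T. T. Doan. Nonlinear two-time-scale stochastic approximation: convergence and finite-time performance. arXiv:2011.01868, 2020.

[11] S. Chandak, S. U. Haque, N. Bambos. Finite-time bounds for two-time-scale stochastic approximation with arbitrary norm contractions and Markovian noise. Preprint, 2025.

[12] S. Chandak. $O(1/k)$ finite-time bound for non-linear two-time-scale stochastic approximation. arXiv:2504.19375, 2025.

[13] R. Singh, V. S. Borkar, E. Moulines. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.

[14] A. Ch. Madhusudanarao, R. Singh. Stationary bias and extrapolation in nonlinear two-timescale stochastic approximation. arXiv:2610.10246, 2026.

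[15] Y. Han, X. Li, Z. Zhang. Finite-time decoupled convergence in nonlinear two-time-scale stochastic approximation. arXiv:2401.03893, 2024.

[16] D. Sarkar, V. Aggarwal. Nonlinear two-time-scale stochastic approximation: a sharp phase transition and how to beat it. arXiv:2606.14488, 2026.

[17] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[18] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[19] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

## A Main notations

**Variables.** We write $\mathbb E_k$ for expectation given the history up to $(z_k,\xi_k)$, and
$$\hat x_k\triangleq x_k-h(y_k),\qquad\hat y_k\triangleq y_k-y^*,\qquad b\triangleq\tau(p\alpha+q\beta).$$
The proofs use Lemmas 1 and 2, which are stated and proved in Appendix E.

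**Channels.** Fix an integer $N\in[1,\sqrt\tau]$ and set $\rho\triangleq N^2/\tau$. For a function $m(z)\in[-1,1]$, let $\phi(z)\triangleq\operatorname{artanh}(m(z)/2)$.

The channel with mean $m$ is a chain on $\{1,\dots,2N\}$. At each step it stays put with probability $1-\rho$. It attempts a move by $\pm1$ with probability
$$\tfrac\rho2\big(1\pm\tanh(\phi(z_k)/N)\big).$$
Moves that would leave the state space are cancelled. The output is $-2$ on $\{1,\dots,N\}$ and $+2$ on the other states. We take $N=1$ for (K1) and for general $p,q$, and $N=\lfloor\sqrt\tau\rfloor$ for (K2).

A vector-valued channel uses one scalar channel per real coordinate. All scalar channels move independently given the past. The exogenous chain $s$ is the channel with $N=1$ and $m=0$, started from its uniform stationary law. The other channels start in arbitrary states.

When $p=1$, each channel whose mean depends on $x$ is replaced by its mean, that is, $u_{k+1}=m(z_k)$. We do the same for $y$ when $q=1$. These means are then $2$-Lipschitz and become part of $f$ or $g$. The error terms in Lemmas 1 and 2 vanish for such channels.

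## B Proof of Theorem 1: The term $\beta^2/\alpha^2$

Start (4) from $Y_0=Z_0=1$ and $x_0=h(y_0)$. Every update is a convex combination, so all real coordinates stay in $[-4,4]$. This gives A.1, and Lemma 2(a) gives A.2 and the claims about the kernel. The fields $f$ and $g$ have absolute Lipschitz constants, and $\bar f$ is $\frac12$-strongly monotone in $x$. Formula (5) follows from $S(pS(qY))=S(pqY)$. Hence A.3 and A.4 hold.

Set
$$\omega\triangleq pq,\qquad\kappa\triangleq\omega\varepsilon,\qquad\sigma\triangleq p\sqrt{\alpha\tau},\qquad\gamma\triangleq\alpha\kappa^2.$$
Condition (3) gives
$$\varepsilon\le\kappa^2/2,\qquad\kappa\le c_1,\qquad\sigma\le c_1\kappa,\qquad b\le2p\alpha\tau=2\sigma^2/p\le2\sqrt{\alpha\tau}.\tag{6}$$
We decrease $c_1$ finitely many times below. The other constants do not depend on it.

**Tracking by $X$.** Write $X_k=\bar X_k+e_k$, where $\bar X_0=X_0$ and
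$$\bar X_{k+1}=(1-\alpha)\bar X_k+\alpha S(qY_k).$$
The map $S$ is $1$-Lipschitz and $|Y_{k+1}-Y_k|\le C\beta$, so $|\bar X_k-S(qY_k)|\le Cq\varepsilon$. With $\nu_k\triangleq p|e_k|$, Lemma 2(c) and (6) give
$$|pX_k-pS(qY_k)|\le C\kappa+\nu_k,\qquad\mathbb E\nu_k^4\le C\sigma^4.\tag{7}$$

**The unstable mode.** The equation $(\lambda+1)(\lambda+\varepsilon)=\mathrm i\kappa$ has the root
$$\lambda=\tfrac12\Big(-1-\varepsilon+\sqrt{(1-\varepsilon)^2+4\mathrm i\kappa}\Big)=\mathrm i\kappa+\kappa^2-\varepsilon+O(\kappa^3).$$
Put $\Lambda\triangleq1+\alpha\lambda$ and $\theta\triangleq\lambda+\varepsilon$. By (6),
$$|\Lambda|\ge1+\gamma/4,\qquad|\Lambda-1|\le2\alpha\kappa,\qquad\kappa/2\le|\theta|\le2\kappa.$$
Let $\widetilde W_k\triangleq\omega Y_k+\theta pX_k$. Using $\mathrm i\kappa-\theta=\lambda\theta$ in (4), we obtain the exact identity
$$\widetilde W_{k+1}=\Lambda\widetilde W_k+\alpha\kappa(u^2_{k+1}-\mathrm ipX_k)+\alpha\theta p(u^1_{k+1}+s_{k+1}-qY_k).$$

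Apply Lemma 1(b) to $u^1+s$ and to $u^2$, and mark the resulting terms with superscripts $1$ and $2$. Define
$$J_k\triangleq\alpha\kappa v^2_k+\alpha\theta pv^1_k,\qquad\mathcal M_{k+1}\triangleq\alpha\kappa M^2_{k+1}+\alpha\theta pM^1_{k+1},\qquad W_k\triangleq\widetilde W_k+J_k.$$
Then
$$W_{k+1}=\Lambda W_k+\mathcal M_{k+1}+D_k+D'_k,\tag{8}$$
where
$$\begin{aligned}
D_k&=(1-\Lambda)J_k+\alpha\kappa r^2_k+\alpha\theta pr^1_k,\\
D'_k&=\mathrm i\alpha\kappa\big(S(pX_k)-pX_k\big)+\alpha\theta p\big(S(qY_k)-qY_k\big).
\end{aligned}$$
Lemmas 1 and 2(b), with (6), give
$$|J_k|+|\mathcal M_{k+1}|\le C\kappa\sigma^2,\qquad|D_k|\le C\alpha\kappa\sigma^2\le Cc_1\gamma\sigma,\tag{9}$$
$$\mathbb E_k\mathcal M_{k+1}=0,\qquad c\gamma\sigma^2\le\mathbb E_k|\mathcal M_{k+1}|^2\le C\gamma\sigma^2.\tag{10}$$
The lower bound in (10) comes from $s$, which moves independently of the other channels.

From the definition of $W_k$, the bound $p\alpha\le\sigma^2\le1$ and (7), we also have
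$$|W_{k+1}-W_k|\le C\kappa,\qquad|W_k-\omega Y_k|\le C\kappa(1+\omega|Y_k|+\nu_k).\tag{11}$$

Suppose that $|W_k|\le1/4$. Then (11) and (7) give $\omega|Y_k|\le\frac13+\nu_k$ and $p|X_k|\le\frac12+2\nu_k$. Since $|S(w)-w|=(|w|-1)_+$, the term $D'_k$ vanishes unless $\nu_k\ge1/4$, and it is at most $C\alpha\kappa\nu_k$. Therefore
$$|D'_k|\le C\alpha\kappa\nu_k^4\qquad\text{on }\{|W_k|\le1/4\}.\tag{12}$$

**Repulsion from the origin.** It is classical that noise pushes a recursion away from an unstable point [18]. We need a quantitative form that is uniform in time.

Let $\eta\triangleq R\sigma$, where $R\ge1$ is an absolute constant chosen below. We take $c_1$ small enough that $\eta\le1/8$. Fix a smooth radial nonincreasing cutoff $\chi$, equal to $1$ on $|w|\le1/16$ and to $0$ on $|w|\ge1/8$. Define
$$\psi(w)\triangleq(\eta^2+|w|^2)^{-1/2},\qquad\Psi\triangleq\chi\psi.$$
We have $\nabla^2\psi=-\psi^3I+3\psi^5ww^\top$. Consequently,
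$$|\nabla\Psi|\le C\psi^2\ \text{ and }\ \|\nabla^2\Psi\|\le C\psi^3\ \text{ everywhere},\qquad\nabla^2\Psi\preceq-\tfrac25\psi^3I\ \text{ on }\{|w|\le\eta/2\}.$$

Let $w=W_k$ with $|w|\le1/4$. By (9), $|\mathcal M_{k+1}|+|D_k|\le\eta/8$. The function $1/\psi$ is $1$-Lipschitz and $1\le|\Lambda|\le2$. So $\psi$ is within an absolute factor of $\psi(w)$ on the disc of radius $\eta/8$ around $\Lambda w$. Using (8), (9), (12) and $\sigma\psi\le1$, we get
$$\mathbb E_k\Psi(W_{k+1})\le\mathbb E_k\Psi(\Lambda w+\mathcal M_{k+1})+Cc_1\gamma\psi(w)+C\eta^{-2}\alpha\kappa\nu_k^4.\tag{13}$$
Expand the first term to second order at $\Lambda w$. The linear term has mean zero, and $\Psi(\Lambda w)\le\Psi(w)$. By (10), there are three cases.

1. If $|w|\le\eta/8$, the expansion stays in the region of concavity. The first term is at most $(1-cR^{-2}\gamma)\Psi(w)$.
2. If $\eta/8<|w|\le1/16$, then $\eta^2+|\Lambda w|^2\ge(1+\gamma/130)(\eta^2+|w|^2)$. The first term is at most $(1-c\gamma+CR^{-2}\gamma)\Psi(w)$.
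3. If $1/16<|w|\le1/4$, then $\psi(w)\le16$. The first term is at most $\Psi(w)+C\gamma$.

Fix $R$ so that case 2 is a contraction. Then decrease $c_1$ so that, in cases 1 and 2, the second term of (13) is at most half of the gain. Finally, if $|W_k|>1/4$, then $\Psi(W_{k+1})=0$ by (11).

By (7), the last term of (13) has expectation at most $C\alpha\kappa\sigma^2\le C\gamma$. Altogether,
$$\mathbb E\Psi(W_{k+1})\le(1-c\gamma)\,\mathbb E\Psi(W_k)+C\gamma.$$
Since $Y_0=1$ and $\nu_0=0$, (11) gives $\Psi(W_0)=0$. Hence $\mathbb E\Psi(W_k)\le C$ for all $k$.

For $\eta\le r\le1/16$, Markov's inequality gives $\mathbb P(|W_k|\le r)\le Cr$. Fix $r$ so that this is at most $1/4$, and decrease $c_1$ so that $\eta\le r$. On $\{\nu_k\le1\}$, (11) gives $|W_k|\le2\omega|Y_k|+C\kappa$. Thus, with $r_0\triangleq r/4$, we have $\omega|Y_k|\ge r_0$ with probability at least $2/3$.

Write $G_1(Y)\triangleq Y-\mathrm iS(\omega Y)$. Its two terms are orthogonal, so $|G_1(Y)|\ge\min\{1,\omega|Y|\}$. We conclude that
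$$\mathbb P\big(|G_1(Y_k)|\ge r_0\big)\ge2/3\qquad\text{for every }k\ge0.\tag{14}$$

**The lag of $A$ and $B$.** By (4) and (7),
$$Y_{l+1}-Y_l=-\beta G_1(Y_l)+\beta\,O(\kappa+\nu_l)+\beta\big(u^2_{l+1}-m^2(z_l)\big).$$
The map $G_1$ is $2\omega$-Lipschitz, and $|Y_l-Y_k|\le C\beta j$ for $k-j\le l\le k$. Summing over $l$ and using Lemma 2(c), we find for $1\le j\le k$ that
$$\begin{aligned}
\mathbb E|Y_{k-j}-Y_k-\beta jG_1(Y_k)|&\le C\beta\big(\omega\beta j^2+j(\kappa+\sigma+b)+\sqrt{j\tau}+\tau\big)\\
&\le C\varepsilon\kappa(1+\alpha j)^2.
\end{aligned}$$
The second line uses (6) and $\sqrt{\alpha\tau}\le\sigma\le\kappa$.

The derivative of $H$ satisfies $|DH(Y)v|=q|v|$, and its Taylor remainder is at most $q^2|v|^2$. Put $T_k\triangleq\varepsilon DH(Y_k)G_1(Y_k)$, so that $|T_k|=q\varepsilon|G_1(Y_k)|$. Since $q\varepsilon\le\kappa$,
$$\mathbb E|H(Y_{k-j})-H(Y_k)-\alpha jT_k|\le Cq\varepsilon\kappa(1+\alpha j)^2.\tag{15}$$

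With $\zeta=\alpha$ for $A$ and $\zeta=\alpha/2$ for $B$, each of these variables equals
$$\sum_{j\ge1}\zeta(1-\zeta)^{j-1}H(Y_{k-\min\{j,k\}})$$
plus a filtered noise. By Lemma 2(c) and (6), the noise has expected norm at most $C\sqrt{\alpha\tau}\le Cc_1q\varepsilon$. Averaging (15) with the geometric weights gives
$$\begin{aligned}
A_k-H(Y_k)&=\big(1-(1-\alpha)^k\big)T_k+e^A_k,\\
B_k-H(Y_k)&=2\big(1-(1-\alpha/2)^k\big)T_k+e^B_k,
\end{aligned}$$
where $\mathbb E|e^A_k|+\mathbb E|e^B_k|\le Cc_1q\varepsilon$.

For $k\ge4/\alpha$, the first coefficient is at most $1$ and the second is at least $1.7$. For small $c_1$, both errors are at most $r_0q\varepsilon/10$ with probability at least $5/6$. Together with (14), this shows that with probability at least $1/2$,
$$|B_k-H(Y_k)|\ge r_0q\varepsilon/2\qquad\text{and}\qquad|A_k-B_k|\ge r_0q\varepsilon/2.$$
The first inequality proves the bound on $\mathrm{MSE}^x_k$. The second gives $\mathbb Em^4(z_k)\ge r_0\kappa/4$ for $k\ge k_0\triangleq\lceil4/\alpha\rceil$.

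**The bias of $Z$.** Let $a_k\triangleq(1-\beta)^{(k-k_0)_+}$. Since $\beta k_0\le5\varepsilon\le1/2$, we have $(1-\beta)^k\ge a_k/2$. Unroll the recursion for $Z$, and use Lemma 2(c) with $\beta\tau+b\le3\sigma^2$. This gives
$$\mathbb EZ_k\ge(1-\beta)^k+\frac{r_0\kappa}4(1-a_k)-C\sigma^2\ge\frac12(1-\beta)^k+\frac{r_0\kappa}8.\tag{16}$$
As $\kappa=pq\beta/\alpha$ and $y^*=0$, the theorem follows. ∎

## C Proof of Theorem 2: Lower bounds for all step-sizes

**The term $\alpha\tau$.** We combine the absolute-value example of [1] with a channel. Take $X_0=Z_0=1$ and
$$X_{k+1}=X_k-\alpha(X_k-s_{k+1}),\qquad Z_{k+1}=Z_k-\beta(Z_k-u_{k+1}),$$
where $u$ has mean $\min\{1,p'|X|\}$ for some $p'\in[1,p]$. Here $h=0$ and $G(Z)=Z$. The instance lies in $\mathcal C(\tau,p',1)\subseteq\mathcal C(\tau,p,q)$.

Let $\varrho\triangleq1-1/\tau$. The ratios $s_{k+1}/s_k$ are i.i.d. signs with mean $\varrho$. So for $i\le j\le k\le l$,
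$$\mathbb E[s_is_j]=4\varrho^{j-i}\ge0,\qquad\mathbb E[s_is_js_ks_l]=\mathbb E[s_is_j]\,\mathbb E[s_ks_l].$$
Write $X_k=(1-\alpha)^k+e_k$. The variable $e_k$ is symmetric and is a nonnegative linear combination of the $s_j$. Each fourth moment above is one of three nonnegative pairings, so $\mathbb Ee_k^4\le3(\mathbb Ee_k^2)^2$. It follows that $\mathbb EX_k^4\le3(\mathbb EX_k^2)^2$.

Extend $s$ to negative times. The stationary solution of the fast recursion is $X^\infty_k=(1-\alpha)^kX^\infty_0+e_k$, with $|X_0^\infty|\le2$. Therefore
$$8\,\mathbb EX_k^2\ge\mathbb E(X^\infty_k)^2=\frac{4\alpha}{2-\alpha}\cdot\frac{1+(1-\alpha)\varrho}{1-(1-\alpha)\varrho}\ge\frac{2\alpha}{\alpha+1/\tau}\ge\min\{1,\alpha\tau\}.$$
The Paley–Zygmund inequality gives $\mathbb P(X_k^2\ge\frac12\mathbb EX_k^2)\ge1/12$. Hence, for all $k$,
$$\mathbb E\min\{1,p'|X_k|\}\ge c\min\{1,p'\sqrt{\alpha\tau}\}.$$

Let $c_2$ be a small absolute constant. If $\alpha\tau>c_2$, take $p'=1$, so that $u$ equals its mean. If $\alpha\tau\le c_2$, take $p'=\min\{p,(\alpha\tau)^{-1/2}\}$. By Lemma 2(c), replacing $u$ by its mean then changes $\mathbb EZ_k$ by at most $Cp'\alpha\tau\le C\sqrt{c_2}\,p'\sqrt{\alpha\tau}$. In both cases, for all $k\ge0$,
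$$\mathrm{MSE}^x_k\ge c\min\{1,\alpha\tau\},\qquad\mathbb EZ_k\ge\tfrac12(1-\beta)^k+c\min\{1,p\sqrt{\alpha\tau}\}.\tag{17}$$

**Combining the two examples.** Set $\varepsilon_0\triangleq c_1^2/2$ and $C_0\triangleq2/\varepsilon_0$. If $p^2q^2\varepsilon\le C_0$, then (17) is the claim. Otherwise define
$$\varepsilon'\triangleq\varepsilon_0\varepsilon,\qquad q'\triangleq\min\{q,c_1/\varepsilon'\},\qquad p'\triangleq\min\{p,c_1/(\varepsilon'q')\}.$$
Then $p',q'\ge1$ and $p'q'=\min\{pq,c_1/\varepsilon'\}$. Consequently,
$$\frac2{(p'q')^2}\le\varepsilon'\le\frac{c_1}{p'q'},\qquad q'\varepsilon'\asymp\min\{1,q\varepsilon\},\qquad p'q'\varepsilon'\asymp\min\{1,pq\varepsilon\}.$$

If $\alpha\tau>(c_1q'\varepsilon')^2$, then $\alpha\tau\ge c\min\{1,\mathcal E_{C_0}\}$, and (17) again suffices.

Otherwise, use (4) with parameters $p',q'$ and with $g$ multiplied by $\varepsilon_0$. This instance lies in $\mathcal C(\tau,p,q)$ when $L$ exceeds an absolute constant. It evolves exactly as (4) with slow step-size $\varepsilon_0\beta$, for which (3) holds. Since $\mathcal E_{C_0}\le2q^2\varepsilon^2$ in this case, Theorem 1 and (16) give the claim. ∎

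## D Proof of Theorem 3: Upper bounds

Both errors are at most $L^2$. We may therefore assume that $p^2\alpha\tau\le1$. We may also assume that $q\varepsilon\le1$, since otherwise $\mathcal E_{c_0}>1$. Then $b\le2p\alpha\tau\le2$ and $b^2\le4\alpha\tau$.

Let $\mu\triangleq1/(4L)$ and $w_k\triangleq(1-\mu\beta/2)^k+\mathcal E_{c_0}$. For a bounded random sequence $Q$, define the finite quantity
$$[Q]\triangleq\sup_k\mathbb E\|Q_k\|^2/w_k.$$
It suffices to show that $[\hat x]\le C$ and $[\hat y]\le Cp^2$. The constants below do not depend on $c_0\le1$.

**A contraction estimate.** Let $(\zeta,F)$ be $(\alpha,f)$ or $(\beta,g)$, and use the notation of Lemma 1. Suppose that an adapted sequence with $\|Q_0\|\le C$ satisfies
$$Q_{k+1}=Q_k-\zeta\big(\bar F(z_k)+M^F_{k+1}+R_k\big),\qquad\langle Q_k,\bar F(z_k)\rangle\ge\mu\|Q_k\|^2-C(\|d_k\|^2+\zeta\tau).\tag{18}$$
Expanding the square and applying Young's inequality to $\langle Q_k,R_k\rangle$ gives
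$$\mathbb E\|Q_{k+1}\|^2\le(1-\mu\zeta)\mathbb E\|Q_k\|^2+C\zeta\,\mathbb E\big[\|d_k\|^2+\|R_k\|^2+\zeta\tau\big]+C\zeta^2\mathbb E\|M^F_{k+1}\|^2.$$
Because $\zeta\ge\beta$, we have $\zeta\sum_{j<k}(1-\mu\zeta)^{k-1-j}w_j\le Cw_k$. Unrolling the recursion and using Lemma 1(c), we obtain
$$[Q]\le C(1+[d]+[R]).\tag{19}$$

**The slow iterate.** Take $Q_k=\hat y_k-\beta v^g_k$ and $R_k=r^g_k$. By A.4 and Lemma 1(a),
$$\langle\hat y_k,\bar g(z_k)\rangle\ge L^{-1}\|\hat y_k\|^2-Cp\|\hat x_k\|\|\hat y_k\|.$$
Also $\|\bar g\|\le L$, $\|\beta v_k^g\|\le C\beta\tau$ and $\beta\tau\le1$. So (18) holds with $d_k=p\hat x_k$, and
$$[\hat y]\le C(1+p^2[\hat x]).\tag{20}$$

**The fast iterate.** Let $t_k\in\mathcal X$ be any adapted sequence. Take
$$Q_k=x_k-t_k-\alpha v^f_k,\qquad R_k=r^f_k+(t_{k+1}-t_k)/\alpha.$$
We have $\langle\hat x_k,\bar f(z_k)\rangle\ge L^{-1}\|\hat x_k\|^2$ and $\|\bar f(z_k)\|\le\min\{L,Cp\|\hat x_k\|\}$. So (18) holds with $d_k=p(t_k-h(y_k))$, and (19) gives
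$$[\hat x]\le C\big(1+p^2[t-h(y)]+\alpha^{-2}[t_{\cdot+1}-t]\big).\tag{21}$$

If $p^2q^2\varepsilon>c_0$, take $t_k=h(y_k)$, as in [1]. Then $\|t_{k+1}-t_k\|\le Cq\beta$ and $q^2\varepsilon^2\le w_k$. Hence $[\hat x]\le C$.

If $p^2q^2\varepsilon\le c_0$, we use the averaged noise of [12]. Set $U_0=0$ and
$$U_{k+1}=(1-\beta)U_k+\beta M^g_{k+1},\qquad\tilde y_k=y_k-\beta v^g_k+U_k,\qquad t_k=h(\operatorname{proj}_{\mathcal Y}\tilde y_k).$$
Lemma 1(c) gives $\mathbb E\|U_k\|^2\le C\beta\tau$. Therefore
$$p^2\,\mathbb E\|t_k-h(y_k)\|^2\le Cp^2q^2\beta\tau\le C\alpha\tau.$$
Moreover, Lemma 1 gives
$$\tilde y_{k+1}-\tilde y_k=-\beta\big(\bar g(z_k)+r^g_k+U_k\big),\qquad\|\bar g(z_k)\|\le Cp\|\hat x_k\|+Cpq\|\hat y_k\|.$$
Substituting into (21) and then using (20), we obtain
$$[\hat x]\le C+Cq^2\varepsilon^2\big(1+p^2[\hat x]+p^2q^2[\hat y]\big)\le C+C(p^2q^2\varepsilon)^2(1+[\hat x]).$$
For small enough $c_0$, this gives $[\hat x]\le C$. In both cases, (20) completes the proof. ∎

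## E Supporting Lemmas

The first lemma is the usual Poisson decomposition [2, 4], with the dependence on $\tau$, $p$ and $q$ made explicit.

**Lemma 1.** *Assume A.1–A.3. Let $F(z,\xi)$ be bounded by $L$ and $L$-Lipschitz in $z$, with stationary average $\bar F$.*

*(a) We have $\|\bar F(z)-\bar F(z')\|\le C\Delta(z,z')$, and $h$ is $Cq$-Lipschitz.*

*(b) There are an adapted sequence $v^F_k$ and martingale differences $M^F_{k+1}$ such that*
$$F(z_k,\xi_{k+1})=\bar F(z_k)+M^F_{k+1}+v^F_k-v^F_{k+1}+r^F_k,$$
*with $\|v^F_k\|,\|M^F_{k+1}\|\le C\tau$ and $\|r^F_k\|\le Cb$.*

*(c) If $b\le2$ and $0<\zeta\le1/\tau$, then $\zeta\sum_{j<k}(1-\zeta)^{k-1-j}\,\mathbb E\|M^F_{j+1}\|^2\le C\tau$.*

*Proof.* Write $\Delta=\Delta(z,z')$ and $P_z(t)\triangleq K_z^t-\Pi_z$, so that $P_z(t+t')=P_z(t)P_z(t')$. By A.2, there is $t_0\le C\tau$ with $\|P_z(t_0)\|\le1/2$ for all $z$. Telescoping (2) gives $\|K_z^t-K_{z'}^t\|\le C\Delta$ for $t\le t_0$.

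(a) The identity
$$\pi_z-\pi_{z'}=(\pi_z-\pi_{z'})P_z(t_0)+\pi_{z'}(K_z^{t_0}-K_{z'}^{t_0})$$
gives $\|\pi_z-\pi_{z'}\|_1\le C\Delta$, and hence the bound on $\bar F$. Strong monotonicity then gives
$$L^{-1}\|h(y)-h(y')\|\le\|\bar f(h(y'),y)-\bar f(h(y'),y')\|\le Cq\|y-y'\|.$$

(b) For $jt_0\le t<(j+1)t_0$, write $P_z(t)=P_z(t_0)^jP_z(t-jt_0)$. Telescoping this product gives
$$\|P_z(t)-P_{z'}(t)\|\le C(j+1)2^{-j}\Delta.$$
So the function $v(z,\cdot)\triangleq\sum_{t\ge1}P_z(t)F(z,\cdot)$ satisfies $\|v\|\le C\tau$ and $\|v(z,\xi)-v(z',\xi)\|\le C\tau\Delta$. Define
$$\begin{aligned}
v^F_k&\triangleq v(z_k,\xi_k),\qquad r^F_k\triangleq v(z_{k+1},\xi_{k+1})-v(z_k,\xi_{k+1}),\\
M^F_{k+1}&\triangleq F(z_k,\xi_{k+1})-\bar F(z_k)+v(z_k,\xi_{k+1})-v^F_k.
\end{aligned}$$
The identity $K_z(F-\bar F+v)=v$ shows that $\mathbb E_kM^F_{k+1}=0$. The bound on $r_k^F$ follows from $\Delta(z_k,z_{k+1})\le L(p\alpha+q\beta)$.

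(c) By (b), $\|M^F_{j+1}+v^F_j-v^F_{j+1}\|\le C$. Since $M^F_{j+1}$ and $v^F_j$ are orthogonal in $L^2$,
$$\mathbb E\|M^F_{j+1}\|^2\le\mathbb E\|v^F_{j+1}\|^2-\mathbb E\|v^F_j\|^2+C\tau.$$
The weights $\zeta(1-\zeta)^{k-1-j}$ increase with $j$, are at most $\zeta$, and sum to at most $1$. Summation by parts gives the bound $C\zeta\tau^2+C\tau\le C\tau$. ∎

**Lemma 2.** *Consider one of the examples above. It has at most ten scalar channels, whose means satisfy $|m(z)-m(z')|\le2\Delta(z,z')$. Let $u$ be the output of one of them. The following hold with absolute constants.*

*(a) The stationary mean of $u$ under $K_z$ is $m(z)$, and A.2 holds. Condition (K1) holds if $N=1$ and $p,q\le\tau$. Condition (K2) holds if $N=\lfloor\sqrt\tau\rfloor$ and $p,q\le\sqrt\tau$.*

*(b) We have $\mathbb E_k|M^u_{k+1}|^2\le C\tau$ and $\mathbb E_k|M^s_{k+1}|^2\ge4\tau$.*

*(c) Let $0<\zeta\le1/\tau$, $e_0=0$ and $e_{k+1}=(1-\zeta)e_k+\zeta(u_{k+1}-m(z_k))$. Then*
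$$(\mathbb E|e_k|^4)^{1/4}\le C(\sqrt{\zeta\tau}+b),\qquad|\mathbb Ee_k|\le C(\zeta\tau+b).$$
*Moreover, for $1\le j\le k$,*
$$\mathbb E\Big|\sum_{l=k-j}^{k-1}\big(u_{l+1}-m(z_l)\big)\Big|\le C(\sqrt{j\tau}+\tau+jb).$$

*Proof.* (a) The number of channels is bounded, so it suffices to treat one. Fix $z$, and let $P$ be its transition matrix. Detailed balance gives $\pi_j\propto e^{2\phi j/N}$. The upper half therefore has $e^{2\phi}$ times the mass of the lower half, and the mean output is $2\tanh\phi=m$. Since $|\phi|\le1$, we also have $\pi_jP_{j,j+1}\ge c\rho/N$ for $j<2N$.

Run copies of the chain from all states, using the same attempted moves. Their order is preserved, so they have all met once the copy started at $1$ reaches $2N$. This takes expected time
$$\sum_{j<2N}\frac{\pi_1+\dots+\pi_j}{\pi_jP_{j,j+1}}\le\frac{CN^2}\rho=C\tau.$$
Markov's inequality on successive blocks gives the mixing bound in A.2.

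The relative entropy between the laws of one attempted move under $z$ and $z'$ is at most $C\rho\Delta^2/N^2=C\Delta^2/\tau$. Pinsker's inequality gives (2).

Finally, a transition probability changes by at most $C\rho\Delta/N=CN\Delta/\tau$ between $z$ and $z'$. The logarithm of a nonzero transition probability changes by at most $C\Delta/N$. These two bounds give (K1) and (K2) in the stated cases.

(b) The function $V\triangleq u-m+v$ solves $V-PV=u-m$, and $M^u_{k+1}$ is $V(z_k,\xi_{k+1})$ minus its conditional mean. Summing this equation against $\pi$ over the first $j$ states gives
$$\pi_jP_{j,j+1}\big(V(j+1)-V(j)\big)=-\sum_{l\le j}\pi_l\big(u(l)-m\big).$$
Hence $|V(j+1)-V(j)|\le CN/\rho$. The chain moves with probability at most $\rho$, so the conditional variance is at most $CN^2/\rho=C\tau$.

For $s$ we have $V=\tau s$, and the sign flips with probability $1/(2\tau)$. The conditional variance is $8\tau(1-\frac1{2\tau})\ge4\tau$.

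(c) Insert the decomposition of Lemma 1(b) into $e_k$. The terms $v^u_l-v^u_{l+1}$ contribute at most $C\zeta\tau$, by summation by parts. The terms $r^u_l$ contribute at most $Cb$.

What remains is a sum of martingale differences $d_l$, with $|d_l|\le C\zeta\tau$ and $\sum_l\mathbb E_{l-1}d_l^2\le C\zeta\tau$. This sum has mean zero. Rosenthal's inequality [19, Theorem 2.12] states that
$$\mathbb E\Big|\sum_ld_l\Big|^4\le C\,\mathbb E\Big(\sum_l\mathbb E_{l-1}d_l^2\Big)^2+C\sum_l\mathbb Ed_l^4.$$
The right-hand side is at most $C(\zeta\tau)^2$, which proves the first two bounds.

In the unweighted sum, the martingale, telescoping and remainder terms contribute at most $C\sqrt{j\tau}$, $C\tau$ and $Cjb$, respectively. ∎
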